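\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,url}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Nz}{\mathbb N_0}
\newcommand{\PP}{\mathsf P}
\newcommand{\EE}{\mathsf E}
\newcommand{\sts}{\mathcal S}
\newcommand{\alp}{\mathcal A}
\newcommand{\exc}{\mathcal E}
\newcommand{\neu}{\mathcal N}
\newcommand{\mm}{\mathfrak m}
\newcommand{\e}{\mathrm e}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\Let}{\coloneqq}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\indic}[1]{\boldsymbol 1_{\{#1\}}}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}
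\theoremstyle{remark}
\newtheorem{assumption}[equation]{Assumption}

\title[Invariant Measures of Stochastic Hybrid Systems]{Invariant Measures of Discrete-Time Stochastic Hybrid Systems without Contractivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A stochastic system whose dynamics change when the state crosses a threshold is in general neither Feller nor irreducible, and it can be bounded without having an invariant probability measure. We show that, apart from a thin set of thresholds, this failure requires the linearized dynamics to be non-hyperbolic. For smooth maps and switching functions, i.i.d.\ noise of arbitrary law, and thresholds outside a set of Hausdorff dimension zero, every limit of time-averaged laws with log-integrable derivative and no zero Lyapunov exponent is invariant. For real-analytic systems the exceptional set is countable. For affine dynamics on polyhedral domains, if no product of the system matrices has eigenvalue $1$, then tightness implies existence of an invariant measure for thresholds outside a countable set. With a unit eigenvalue, existence can fail for every threshold. Finally, assume a geometric drift condition, bounded derivatives, and negative exponents in every stationary regime, however ties at the threshold are broken. Then, outside a set of thresholds of dimension zero, there are finitely many ergodic measures and the laws converge exponentially fast up to a period.
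\end{abstract}

\maketitle

\section{Introduction}

The simplest hybrid system obeys one dynamical law inside a safe set and another outside it. Chatterjee and Pal \cite{CP11} showed how to bound such a system in expectation, uniformly in time, by means of a supermartingale along each excursion from the safe set. They left the ergodic behavior of hybrid systems for later work. For iterated function systems made of continuous maps, they observed that their bound gives an invariant measure with no contractivity inside the safe set. This article asks whether the same is true for hybrid systems: does a bounded hybrid system have a steady state?

The classical answers need either continuity of the transition kernel or some regularizing effect of the noise \cite{MT09}. Switching destroys the former, and discrete or degenerate noise need not supply the latter. The difficulty is real. The map
\begin{equation}\label{e:half}
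x\longmapsto x/2\ \text{ if }x>r,\qquad x\longmapsto 1\ \text{ if }x\le r,
\end{equation}
has no invariant probability measure when $r=0$, since every orbit tends to $0$ and $0$ is not fixed. One may hope that such behavior is an accident, which a small change of the threshold $r$ will remove. We show that this hope is false in general, and that it is correct in the absence of neutral directions. Expanding directions do no harm.

Two examples illustrate the results. The first is a randomly switched linear plant with additive noise and a polyhedral safe set of size $r$, outside which a recovery controller is used. Inside the safe set the plant may be unstable, as it is when the controller is turned off there. Suppose that no product of the closed-loop matrices has eigenvalue $1$. Theorem~\ref{t:affine} shows that for all but countably many $r$, and whatever the law of the noise, a uniform moment bound implies the existence of a stationary distribution. The same theorem applies to threshold autoregressions with discrete innovations. The eigenvalue condition cannot be dropped: Proposition~\ref{p:counter} exhibits an affine system with two domains whose trajectories are all bounded and which has no invariant probability measure for \emph{any} threshold.

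The second example is a smooth nonlinear iterated function system that uses different maps in different domains. Here Lyapunov exponents take the place of eigenvalues. By Theorem~\ref{t:main}, for thresholds outside a set of Hausdorff dimension zero, every hyperbolic limit of the time-averaged laws is invariant. If the exponents are negative, the derivatives are bounded and a geometric drift condition holds, then Theorem~\ref{t:erg} gives finitely many ergodic measures and exponential convergence up to a period, again outside a set of dimension zero. This hypothesis concerns typical trajectories only; every noise sequence may admit exponentially unstable ones. We make no claim of uniqueness, and no claim about convergence when some exponent is positive.

The idea behind the existence theorems is as follows. A limit of time averages can fail to be invariant only if it charges the switching surface. By recurrence, its trajectories then hit the surface infinitely often, which imposes infinitely many equations on a finite-dimensional initial state. At a typical threshold, Sard's theorem forces a single displacement of the initial state to move all these hits, to first order, by the same amount. Hyperbolic dynamics admit no such displacement.

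Existence criteria for discontinuous kernels were given by Lasserre \cite{Las97}, who assumes that little mass is sent near the discontinuities, and by Tweedie \cite{Twe01}, who assumes uniform countable additivity. Here the absence of mass on the discontinuities is the conclusion. The closest existence theorem that we know is that of Pires \cite{Pir16}, for deterministic interval maps in which no discontinuity is connected to a discontinuity by an orbit. Cowieson \cite{Cow02} used transversality to control repeated hits of the discontinuities for generic piecewise expanding maps; in our results the maps are fixed and only the thresholds move. For deterministic piecewise contractions, typical asymptotic periodicity is studied in \cite{BD09,NPR14,Gai22,GP24,JL25}. The covering argument in Lemma~\ref{l:miss} follows an idea of that literature, in particular of \cite{Gai22}. For \emph{continuous} random maps, ergodicity under average contraction is classical \cite{DF99,JT01}. Barrientos and Malicet \cite{BM24} obtain finiteness of ergodic measures and limit theorems from negativity of the exponents of all stationary measures, and Theorem~\ref{t:erg} is a counterpart of their work for discontinuous maps.

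The general existence theorem is proved in \S\ref{s:exist} and applied in \S\ref{s:clock} to the non-Markovian hybrid processes of \cite{CP11}. Exponential convergence is the subject of \S\ref{s:erg}. In \S\ref{s:aff} we treat randomly switched affine systems and give the counterexample, and in \S\ref{s:rob} we consider bounded disturbances.

\subsubsection*{Notations}
We write $\Nz\Let\{0,1,\ldots\}$, and $\norm\cdot$ for the Euclidean norm and the induced matrix norm. The state space is $\sts\Let\mathcal Q\times\R^d$, where $\mathcal Q\subset\Nz$ holds discrete data such as a mode or a clock. For $x=(q,y)$ and $x'=(q',y')$ we put $|x|\Let q+\norm y$, and $\norm{x-x'}$ means $\norm{y-y'}$ if $q=q'$ and $\infty$ otherwise. Derivatives are taken in $y$. The bounded Lipschitz functions on $\sts$ form the Banach space $\BL$, normed by the sum of the supremum norm and the Lipschitz constant. Dimension means Hausdorff dimension, and invariant measures are probability measures.

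\section{General results}\label{s:gen}

\subsection{Obtaining Invariant Measures using Returns to the Switching Surface}\label{s:exist}

Let $(\xi_t)$ be i.i.d.\ random variables in a standard Borel space $\Xi$. Fix continuous switching functions $h_1,\ldots,h_m:\sts\to\R$ and let $\alp\Let\{0,1\}^m$. A vector of thresholds $r\in\R^m$ assigns to each state $x$ the symbol $a^r(x)\Let(\indic{h_j(x)\le r_j})_{j\le m}$. For $a\in\alp$ let $f_a:\sts\times\Xi\to\sts$ be Borel, and continuous in its first argument. We study the Markov chain
\begin{equation}\label{e:sys}
X_{t+1}=f_{a_t}(X_t,\xi_t),\qquad a_t=a^r(X_t),
\end{equation}
whose transition kernel we denote by $P$. If $\phi\in\BL$, then $P\phi$ is continuous off the switching surface $\Sigma\Let\bigcup_j\{h_j=r_j\}$.

On $\Sigma$ it is natural to allow ties to be broken either way. Let $\Gamma$ be the closed set of pairs $(x,a)\in\sts\times\alp$ such that $h_j(x)\le r_j$ whenever the $j$-th entry of $a$ is $1$, and $h_j(x)\ge r_j$ whenever it is $0$.

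\begin{defn}
A \emph{relaxed invariant measure} is a probability measure $\mm$ on $\Gamma$ such that
\begin{equation}\label{e:relaxed}
\int\Bigl(\EE\bigl[\phi(f_a(x,\xi_0))\bigr]-\phi(x)\Bigr)\,\mm(\mathrm dx,\mathrm da)=0\qquad\text{for all }\phi\in\BL.
\end{equation}
We call $r$ \emph{regular} if $\mm(\Sigma\times\alp)=0$ for every relaxed invariant measure $\mm$.
\end{defn}

These are the invariant measures of a set-valued system; compare \cite{MA99}. Every invariant measure of \eqref{e:sys} gives a relaxed one. Conversely, if $\mm(\Sigma\times\alp)=0$, then $a=a^r(x)$ holds $\mm$-almost everywhere, so the marginal of $\mm$ on $\sts$ is invariant.

A relaxed invariant measure defines a stationary Markov chain $(X_t,a_t,\xi_t)_{t\in\mathbb Z}$. Given $X_t$, draw $a_t$ from the conditional law $\mm(\cdot\mid X_t)$, draw $\xi_t$ independently, and set $X_{t+1}=f_{a_t}(X_t,\xi_t)$. When the maps are differentiable, write
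\[
D_t\Let Df_{a_t}(X_t,\xi_t),\qquad M_{s,t}\Let D_{t-1}\cdots D_s,\qquad M_{s,s}\Let I.
\]
If $\EE\log^+\norm{D_0}<\infty$, the exponential growth rates of the singular values of $M_{0,t}$ exist almost surely in $[-\infty,\infty[$. They are the \emph{Lyapunov exponents}. We call $\mm$ \emph{hyperbolic} if this integrability condition holds and almost surely no exponent equals $0$.

\begin{assumption}\label{a:smooth}
All the functions $h_j$ and all the maps $f_a(\cdot,\xi)$ are of class $C^\infty$.
\end{assumption}

\begin{theorem}\label{t:main}
Under Assumption~\ref{a:smooth} there is a set $\exc\subset\R$ of dimension zero, depending only on $(f_a)$, $(h_j)$ and the law of $\xi_0$, such that the following hold for $r\in(\R\setminus\exc)^m$.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item Every hyperbolic relaxed invariant measure gives mass zero to $\Sigma\times\alp$, and its marginal on $\sts$ is invariant for \eqref{e:sys}.
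\item If the laws of $(X_t)_{t\in\Nz}$ are tight for some initial condition, then either \eqref{e:sys} has an invariant measure, or some non-hyperbolic relaxed invariant measure charges $\Sigma\times\alp$.
\end{enumerate}
If the $h_j$ and the $f_a(\cdot,\xi)$ are real-analytic, then $\exc$ is countable.
\end{theorem}

Tightness follows from any bound $\sup_t\EE[V(X_t)]<\infty$ in which $V\ge0$ has compact sublevel sets.

The proof needs two lemmas. The first is the Krylov--Bogolyubov argument, stated with errors for later use. An \emph{$\varepsilon$-trajectory} is a process $(X_t,a_t)_{t\in\Nz}$ such that, for each $t$, the noise $\xi_t$ is independent of $(X_t,a_t)$, there is a point $x$ with $\norm{x-X_t}\le\varepsilon$ and $(x,a_t)\in\Gamma$, and $\norm{X_{t+1}-f_{a_t}(X_t,\xi_t)}\le\varepsilon$. Solutions of \eqref{e:sys} are $0$-trajectories.

\begin{lemma}\label{l:kb}
Let $\varepsilon_i\to0$ and $n_i\to\infty$. Let $\mm_i$ be the average over $0\le t<n_i$ of the laws of $(X_t,a_t)$ along an $\varepsilon_i$-trajectory. Then every weak limit point of $(\mm_i)$ is a relaxed invariant measure.
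\end{lemma}

\begin{proof}
The integrand in \eqref{e:relaxed} is bounded and continuous on $\sts\times\alp$. Its integral against $\mm_i$ telescopes, and is at most $(\varepsilon_i+2/n_i)\norm\phi_{\BL}$ in absolute value. The distance to $\Gamma$, truncated at $1$, is also continuous, and its integral is at most $\varepsilon_i$.
\end{proof}

The second lemma holds for all initial states and all switching sequences at once. Applying Sard's theorem to weighted combinations of functions, with the weights as extra variables, is a device known from nonsmooth analysis \cite{BDD13}.

\begin{lemma}\label{l:sard}
Under Assumption~\ref{a:smooth}, let $h$ be one of the $h_j$. There is a set $\exc_h\subset\R$ of dimension zero, countable in the real-analytic case, with the following property. If $\varrho\notin\exc_h$, then for almost every noise sequence, for every $x_0\in\sts$ and every $(a_t)\in\alp^{\Nz}$, there exists $v\in\R^d$ such that
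\begin{equation}\label{e:neutral}
Dh(x_t)\,M_{0,t}\,v=1\qquad\text{for all }t\ge0\text{ with }h(x_t)=\varrho.
\end{equation}
Here $x_{t+1}=f_{a_t}(x_t,\xi_t)$, and $M_{0,t}$ is the derivative of $x_t$ with respect to $x_0$.
\end{lemma}

\begin{proof}
Fix a noise sequence $\omega$. Choose $q\in\mathcal Q$, times $0\le t_0<\cdots<t_k$, and symbols $a_0,\ldots,a_{t_k-1}$. Let $H_i(y)$ be the value of $h(x_{t_i})$ when $x_0=(q,y)$, and define
\[
\Psi(y,c)\Let H_0(y)+\sum_{i=1}^kc_i\bigl(H_i(y)-H_0(y)\bigr),\qquad(y,c)\in\R^d\times\R^k.
\]
Let $C(\omega)$ be the set of critical values of all these countably many functions. The critical values of a $C^\infty$ real function on a Euclidean space form a set of dimension zero \cite[Theorem~3.4.3]{Fed69}, and those of a real-analytic function form a countable set \cite{SS72}. The same is therefore true of $C(\omega)$.

The set $\{(\omega,\varrho)\mid\varrho\in C(\omega)\}$ is Borel. Indeed, $\varrho$ is a critical value of $\Psi$ exactly when $|\Psi-\varrho|+\norm{D\Psi}$ has infimum zero over the rational points of some ball of integer radius. Hence
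\[
\exc_h\Let\bigl\{\varrho\in\R\bigm|\PP(\varrho\in C(\omega))>0\bigr\}
\]
is Borel. By Fubini's theorem, a finite measure that vanishes on every $C(\omega)$ vanishes on $\exc_h$. Frostman's lemma provides, on any Borel set of positive dimension, a probability measure that vanishes on all sets of dimension zero. Thus $\exc_h$ has dimension zero. Every uncountable Borel set carries a nonatomic probability measure, so $\exc_h$ is countable in the analytic case.

Suppose now that \eqref{e:neutral} has no solution for some $x_0=(q,y)$ and some symbols. A decreasing sequence of affine subspaces of $\R^d$ stabilizes, so finitely many of the equations, at times $t_0<\cdots<t_k$, are already inconsistent. There are then numbers $c_0,\ldots,c_k$ with
\[
\sum_{i=0}^kc_i\,DH_i(y)=0,\qquad\sum_{i=0}^kc_i=1.
\]
This says that the $y$-derivative of $\Psi$ vanishes at $(y,c_1,\ldots,c_k)$. Since $H_i(y)=\varrho$ for all $i$, the $c$-derivative vanishes there too, and $\Psi=\varrho$. So $\varrho\in C(\omega)$, an event of probability zero when $\varrho\notin\exc_h$.
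\end{proof}

We shall use the multiplicative ergodic theorem for possibly singular matrices \cite[Theorem~4.1]{FLQ10}, \cite{Rue79} in the following form. Let $(D_s)_{s\in\mathbb Z}$ be stationary and ergodic, with $\EE\log^+\norm{D_0}<\infty$ and no zero exponent. Then there is a stationary splitting $\R^d=U_s^+\oplus U_s^-$ such that $D_s$ maps $U_s^+$ bijectively onto $U_{s+1}^+$ and maps $U_s^-$ into $U_{s+1}^-$, and almost surely
\begin{equation}\label{e:met}
M_{0,t}v\to0\quad\text{for }v\in U_0^-,\qquad\inf_{v\in U_0^+,\ \norm v=1}\norm{M_{0,t}v}\to\infty.
\end{equation}
The second limit is uniform in $v$ because the span of the right singular vectors of $M_{0,t}$ with singular value less than $1$ converges to $U_0^-$, while the other singular values tend to infinity.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\exc\Let\bigcup_j\exc_{h_j}$. Assertion (ii) follows from (i) and Lemma~\ref{l:kb}. To prove (i), let $\mm$ be hyperbolic, and suppose that its stationary chain satisfies $\PP(h_j(X_0)=r_j)>0$ for some $j$. For $s\in\mathbb Z$ define
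\[
\neu_s\Let\bigl\{v\in\R^d\bigm|Dh_j(X_t)M_{s,t}v=1\text{ for all }t\ge s\text{ with }h_j(X_t)=r_j\bigr\}.
\]
This is a stationary sequence of affine subspaces with $D_s\neu_s\subset\neu_{s+1}$. By Lemma~\ref{l:sard} they are almost surely nonempty. Nonemptiness, integrability and the absence of zero exponents pass to almost every ergodic component of the process. We may therefore work in an ergodic component in which they hold and in which $\PP(h_j(X_0)=r_j)>0$.

By ergodicity there is a constant $C$ such that, almost surely, infinitely many $t\ge0$ satisfy both $h_j(X_t)=r_j$ and $\norm{Dh_j(X_t)}\le C$. At these times $\norm{M_{0,t}v}\ge1/C$ for every $v\in\neu_0$. The first part of \eqref{e:met} shows that $\neu_0\cap U_0^-=\varnothing$.

Let $\neu_s^+$ be the projection of $\neu_s$ onto $U_s^+$ along $U_s^-$. It is a nonempty affine subspace, and we have just seen that it does not contain $0$. The projections commute with the dynamics, so $D_s\neu_s^+\subset\neu_{s+1}^+$. Since $D_s$ is injective on $U_s^+$, the dimension of $\neu_s^+$ is nondecreasing in $s$. Being stationary, it is constant. Therefore $\neu_t^+=M_{0,t}\neu_0^+$, and by the second part of \eqref{e:met},
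\[
\dist(0,\neu_t^+)\ge\dist(0,\neu_0^+)\inf_{v\in U_0^+,\ \norm v=1}\norm{M_{0,t}v}\longrightarrow\infty.
\]
The left-hand side is a stationary sequence of finite random variables, so this is impossible.
\end{proof}

Hyperbolicity can be checked without knowing the relaxed invariant measures. The following standard cone criterion is a differential Lyapunov inequality in which the matrix may have any signature. The negative definite case is contraction.

\begin{corollary}
Suppose that Assumption~\ref{a:smooth} holds, that the derivatives $Df_a$ are bounded, and that $r\in(\R\setminus\exc)^m$. Suppose also that there is a bounded map $\Theta$ from $\sts$ to the symmetric matrices such that
\[
Df_a(x,\xi)^{\mathrm T}\,\Theta(f_a(x,\xi))\,Df_a(x,\xi)-\Theta(x)\succeq I\qquad\text{for all }(x,a)\in\Gamma,\ \xi\in\Xi.
\]
Then $r$ is regular, and tightness for one initial condition implies the existence of an invariant measure.
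\end{corollary}

\begin{proof}
Along the chain of a relaxed invariant measure, let $v_t\Let M_{0,t}v$ and $\psi_t\Let v_t^{\mathrm T}\Theta(X_t)v_t$. For some $c\in\,]0,1[$ we have $\psi_{t+1}-\psi_t\ge\norm{v_t}^2\ge c|\psi_t|$. If some $\psi_t$ is positive, then $\psi_t$ and $\norm{v_t}$ grow exponentially. Otherwise $\norm{v_t}^2\le|\psi_t|\le(1-c)^t|\psi_0|$. No vector has growth rate zero, so every relaxed invariant measure is hyperbolic.
\end{proof}

\subsection{Hybrid Processes with a Clock}\label{s:clock}

In a $(Y,Z)$-hybrid process in the sense of \cite{CP11}, a homogeneous chain $Y$ runs inside the safe set $K$, and a possibly inhomogeneous chain $Z$ is restarted at each exit. Suppose that $K=\{y\in\R^d\mid h(y)\le r\}$, $Y_{t+1}=g(Y_t,\xi_t)$ and $Z_{t+1}=g_t(Z_t,\xi_t)$. The hybrid process $(y_t)$ need not be Markovian. It takes the form \eqref{e:sys} once we adjoin a clock $q_t\in\Nz$, with $q_0=0$, by setting
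\[
f_1((q,y),\xi)\Let(0,g(y,\xi)),\qquad f_0((q,y),\xi)\Let(q+1,g_q(y,\xi)).
\]

The hypotheses of \cite[Theorem~2.9]{CP11} are as follows. There are nonnegative functions $\varphi$ and $V$ and a positive summable sequence $\theta$ with $\varphi(t,y)\ge V(y)/\theta(t)$. The process $\varphi(t,Z_t)$, started anywhere outside $K$ and stopped on hitting $K$, is a supermartingale. Finally, $V$ is bounded on $K$, and $\beta\Let\sup_{y\in K}\EE_y[\varphi(0,Y_1)\indic{Y_1\notin K}]<\infty$.

\begin{corollary}
Let $h$, $g$ and all $g_t$ be $C^\infty$ in $y$. For every $r$ outside a set of dimension zero, countable in the real-analytic case, the following holds. If $K\ne\R^d$ and the hypotheses above are satisfied with $V\ge1$ and $V(y)\to\infty$ as $\norm y\to\infty$, then either $(q_t,y_t)$ has an invariant measure, or some non-hyperbolic relaxed invariant measure charges $\{h=r\}$.
\end{corollary}

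\begin{proof}
Start from $y_0\notin K$. The cited theorem gives $\sup_t\EE[V(y_t)]<\infty$, so $(y_t)$ is tight. Its proof shows that the event that the last visit to $K$ up to time $t$ occurred at $s<t$ contributes at most $\beta\theta(t-s-1)$ to $\EE[V(y_t)]$. The event of no visit contributes at most $\varphi(0,y_0)\theta(t)$. Since $V\ge1$, for $n\ge1$ we get
\[
\sup_t\PP(q_t\ge n)\le\bigl(\beta+\varphi(0,y_0)\bigr)\sum_{s\ge n-1}\theta(s).
\]
So $(q_t)$ is tight as well, and Theorem~\ref{t:main} applies.
\end{proof}

\subsection{Exponential Convergence under Negative Exponents}\label{s:erg}

We return to \eqref{e:sys}, and strengthen tightness to a geometric drift condition.

\begin{assumption}\label{a:drift}
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item The maps $f_a(\cdot,\xi)$ are $C^2$. For some $L\ge1$, their first and second derivatives are bounded by $L$, and the $h_j$ are $L$-Lipschitz.
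\item There are a continuous $V:\sts\to[1,\infty[$ and constants $\rho\in\,]0,1[$ and $b,c_0,p>0$ such that $V(x)\ge c_0|x|^p$ and $PV\le\rho V+b$.
\item The top Lyapunov exponent of every ergodic invariant measure of \eqref{e:sys} is negative.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{t:erg}
There is a set $\exc'\subset\R$ of dimension zero, depending only on $(f_a)$, $(h_j)$ and the law of $\xi_0$, with the following property. Let $r\in(\R\setminus\exc')^m$ be regular and let Assumption~\ref{a:drift} hold. Then \eqref{e:sys} has finitely many ergodic invariant measures, and at least one. Moreover, there are a period $\Delta\in\N$, probability measures $\pi_1,\ldots,\pi_s$ permuted by $P$, weights $p_i(x)\ge0$ with sum $1$, and constants $C$ and $\vartheta<1$ such that
\[
\Bigl|\EE_x\bigl[\phi(X_{n\Delta})\bigr]-\sum_{i=1}^sp_i(x)\pi_i(\phi)\Bigr|\le C\sqrt{V(x)}\,\vartheta^n\norm\phi_{\BL}
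\]
for all $x\in\sts$, $n\in\Nz$ and $\phi\in\BL$.
\end{theorem}

By Theorem~\ref{t:main}, for a smooth system with bounded derivatives and $r\in(\R\setminus\exc)^m$, regularity and Assumption~\ref{a:drift}(iii) both hold if all relaxed invariant measures have negative exponents.

Throughout the proof, $r$ is regular and Assumption~\ref{a:drift} is in force. The letters $C$ and $c$ denote positive constants that may change from line to line and depend neither on the initial state nor on time. With $b'\Let b/(1-\rho)$ we have $P^tV\le\rho^tV+b'$. For $\eta>0$ let $\Sigma(\eta)\Let\{x\mid\min_j|h_j(x)-r_j|\le\eta\}$.

\begin{lemma}\label{l:ld}
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item For every $\varepsilon>0$ there are $\eta,C,c>0$ such that
\[
\PP_x\bigl(\#\{t<n\mid X_t\in\Sigma(\eta)\}>\varepsilon n\bigr)\le CV(x)\e^{-cn}.
\]
\item There are $\gamma,\eta_0,L_0>0$ and functions $\Lambda_t\le C\e^{L_0t}$ of $(X_0,\xi_0,\ldots,\xi_{t-1})$ such that
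\[
\PP_x(\Lambda_t>\e^{-\gamma t})\le CV(x)\e^{-ct},
\]
and with the following property. If $x'_{s+1}=f_{a_s}(x'_s,\xi_s)$ uses the symbols of $X$, and $\norm{x'_s-X_s}\le\eta_0$, for all $s<t$, then $\norm{x'_t-X_t}\le\Lambda_t\norm{x'_0-X_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textsf{Step 1} (block sums). For $k\in\N$ let $G_k$ be a function of $(X_0,\xi_0,\ldots,\xi_{k-1})$ with $|G_k|\le L_0k$. Let $G_k^{(i)}$ be the same function evaluated on the block that starts at time $ik$, and put
\[
\bar G\Let\limsup_{k\to\infty}\ \sup_{V(x)\le k}\frac{\EE_x[G_k]}k.
\]
We claim that if $u>\bar G$, then for every sufficiently large $k$ there are $C,c$ with
\begin{equation}\label{e:block}
\PP_x\Bigl(\sum_{i<n}G_k^{(i)}>ukn\Bigr)\le CV(x)\e^{-cn}.
\end{equation}
Put $B\Let1+b'$. For large $k$ we have $P^kV\le BV$ everywhere and $P^kV\le BV/k$ on $\{V>k\}$. Hence $V(X_{nk})B^{-n}k^{N_n}$ is a supermartingale, where $N_n\Let\#\{i<n\mid V(X_{ik})>k\}$. For $\delta>0$ and large $k$ this gives
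\[
\PP_x(N_n>\delta n)\le V(x)(Bk^{-\delta})^n\le V(x)2^{-n}.
\]
Fix $u'\in\,]\bar G,u[$. If $\delta$ is small and $k$ is large, then on $\{N_n\le\delta n\}$ the conditional means of the $G_k^{(i)}$, given the preceding blocks, sum to at most $u'kn$. Azuma's inequality now yields \eqref{e:block}.

\textsf{Step 2} (limits). Let $k_i\to\infty$ and $V(x_i)\le k_i$. The measures $\mu_i\Let k_i^{-1}\sum_{t<k_i}P^t(x_i,\cdot)$ satisfy $\mu_i(V)\le(1-\rho)^{-1}+b'$, so they are tight. By Lemma~\ref{l:kb} and regularity, each limit point $\mu$ is invariant and has $\mu(\Sigma)=0$.

\textsf{Step 3} (proof of (i)). Let $G_k$ count the visits to $\Sigma(\eta)$ before time $k$. Suppose that $\bar G\ge\varepsilon/2$ for every $\eta$. Then we can choose $\eta_i\to0$ and $\mu_i$ as in Step 2 with $\mu_i(\Sigma(\eta_i))\ge\varepsilon/4$. A limit point gives mass at least $\varepsilon/4$ to each closed set $\Sigma(\eta)$, hence to $\Sigma$, which is impossible. So $\bar G<\varepsilon/2$ for some $\eta$, and (i) follows from \eqref{e:block} with $u=\varepsilon/2$.

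\textsf{Step 4} (proof of (ii)). Let $G_k\Let\log(\norm{M_{0,k}}+\e^{-k})$ and $g_k(x)\Let\EE_x[G_k]$. The sequence $G_k$ is subadditive along trajectories. Cutting $[0,k[$ into blocks of length $l$ and averaging over the $l$ possible offsets gives
\[
g_k(x)\le\frac1l\sum_{t<k}P^tg_l(x)+3L_0l.
\]
Choose $(k_i,x_i)$ along which $g_{k_i}(x_i)/k_i\to\bar G$ and $\mu_i\to\mu$. The bounded function $g_l$ is continuous at every point whose trajectory almost surely avoids $\Sigma$, hence $\mu$-almost everywhere. So $\bar G\le\mu(g_l)/l$ for every $l$. As $l\to\infty$, the right-hand side tends to the mean of $\max\{\lambda_1,-1\}$, where $\lambda_1$ is the top exponent of the chain with initial law $\mu$. This mean is negative by Assumption~\ref{a:drift}(iii) and ergodic decomposition.

Choose $\gamma>0$ with $\bar G<-2\gamma$, and fix $k$ for which \eqref{e:block} holds with $u=-2\gamma$. Compositions of $k$ of the maps have uniformly bounded second derivatives. So there is $\eta_0>0$ such that a block multiplies a distance of at most $\eta_0$ from $X_{ik}$ by at most $\exp G_k^{(i)}$. Then $\Lambda_t\Let L^k\exp\sum_{i<\lfloor t/k\rfloor}G_k^{(i)}$ has the required properties.
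\end{proof}

Rare visits to the vicinity of $\Sigma$ are not yet enough. We need the chain to avoid exponentially small neighborhoods of $\Sigma$, and for this a second set of thresholds is discarded.

\begin{lemma}\label{l:miss}
There is a set $\exc'$ of dimension zero, depending only on $(f_a)$, $(h_j)$ and the law of $\xi_0$, with the following property. If $r\in(\R\setminus\exc')^m$, then for each rational $\alpha\in\,]0,\gamma[$ there are $C,c$ such that
\[
\PP_x\bigl(X_n\in\Sigma(\e^{-\alpha n})\bigr)\le CV(x)\e^{-cn}.
\]
\end{lemma}

\begin{proof}
We first construct $\exc'$, without reference to $r$. Take rational numbers $\alpha>0$ and $\varepsilon\in\,]0,1/2[$, and a rational vector $r'\in\R^m$. Choose a grid of $O(\e^{(2d+1)\varepsilon n})$ points that comes within $\e^{-\varepsilon n}$ of every $x$ with $|x|\le\e^{\varepsilon n}$. Consider all sequences $x'_{t+1}=f_{a'_t}(x'_t,\xi_t)$ that start on the grid and have $a'_t\ne a^{r'}(x'_t)$ for at most $\varepsilon n$ times $t<n$. Let $\mathcal H_n$ be the random set of all the resulting values $h_j(x'_n)$, $j\le m$.

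Given the noise, such a sequence is determined by its starting point, its exceptional times, and the symbols used at those times. Hence $\#\mathcal H_n\le\e^{\chi n}$ for large $n$, where $\chi=\chi(\varepsilon)>0$ is deterministic and tends to $0$ with $\varepsilon$. Put
\[
B_n\Let\bigl\{\varrho\in\R\bigm|\PP\bigl(\dist(\varrho,\mathcal H_n)\le2\e^{-\alpha n}\bigr)>\e^{-\chi n}\bigr\}.
\]
By Fubini's theorem, $\int\PP(\dist(\varrho,\mathcal H_n)\le3\e^{-\alpha n})\,\mathrm d\varrho\le6\e^{(\chi-\alpha)n}$. The $\e^{-\alpha n}$-neighborhood of $B_n$ therefore has Lebesgue measure at most $6\e^{(2\chi-\alpha)n}$, and $B_n$ is covered by $O(\e^{2\chi n})$ intervals of length $4\e^{-\alpha n}$. So $\limsup_nB_n$ has dimension at most $2\chi/\alpha$. The same bound holds for the union $\exc(\alpha,\varepsilon)$ of these sets over $r'$. Consequently
\[
\exc'\Let\bigcup_\alpha\bigcap_\varepsilon\exc(\alpha,\varepsilon)
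\]
has dimension zero.

Now fix $j$ and $\alpha<\gamma$, and choose $\varepsilon$ with $r_j\notin\exc(\alpha,\varepsilon)$. Take $\eta$ from Lemma~\ref{l:ld}(i), and a rational $r'$ within $\eta/2$ of $r$ in each coordinate. We may assume that $n$ is large. We may also assume that $|x|\le\e^{\varepsilon n}$, since otherwise $V(x)\ge c_0\e^{p\varepsilon n}$ and the bound is trivial. Start $x'$ at a grid point within $\e^{-\varepsilon n}$ of $x$, and drive it with the symbols of $X$.

By Lemma~\ref{l:ld}, outside an event of probability $CV(x)\e^{-cn}$ the chain visits $\Sigma(\eta)$ at most $\varepsilon n$ times before $n$, and $\Lambda_t\le\e^{-\gamma t}$ for all $t\ge\varepsilon n/(2L_0)$. Induction on $t\le n$ then gives
\[
\norm{x'_t-X_t}\le C\e^{-\varepsilon n/2}\le\min\{\eta_0,\eta/(2L)\},\qquad\norm{x'_n-X_n}\le\e^{-\gamma n}.
\]
In particular, $a^{r'}(x'_t)=a^r(X_t)$ whenever $X_t\notin\Sigma(\eta)$, so $h_j(x'_n)\in\mathcal H_n$. If in addition $|h_j(X_n)-r_j|\le\e^{-\alpha n}$, then $\dist(r_j,\mathcal H_n)\le2\e^{-\alpha n}$. This has probability at most $\e^{-\chi n}$, because $r_j\notin B_n$ for large $n$. Summing over $j$ completes the proof.
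\end{proof}

We now compare the chain with a copy restarted from a finite set, and decompose at the time when the two separate. The result is an operator renewal equation, a tool used for rates of mixing in \cite{Sar02}.

\begin{proof}[Proof of Theorem~\ref{t:erg}]
\textsf{Step 1} (the separation time). Fix a rational $\alpha\in\,]0,\gamma/2[$. Let $N$ be so large that $\e^{-\gamma N/2}\le\eta_0$, and $L\e^{-\gamma t/2}\le\e^{-\alpha t}$ for $t\ge N$. On the compact set $\{V\le\e^N\}$ choose a Borel map $\kappa$ with finite range such that
\[
\norm{\kappa(x)-x}\le L^{-N}\e^{-\gamma N},\qquad V(\kappa(x))\le2V(x).
\]
On the event $F\Let\{V(X_N)\le\e^N\}$, let $(X'_t)_{t\ge N}$ solve \eqref{e:sys} from $X'_N=\kappa(X_N)$ with the same noise as $X$, and set
\[
\tau\Let\inf\bigl\{t\ge N\bigm|a^r(X'_t)\ne a^r(X_t)\text{ or }\norm{X'_t-X_t}>\e^{-\gamma t/2}\bigr\}.
\]

Suppose that $\tau=t$. If $\norm{X'_t-X_t}\le\e^{-\gamma t/2}$, then the symbols differ, so $X_t\in\Sigma(\e^{-\alpha t})$. Otherwise $t>2N$ by the choice of $\kappa$, and the variable $\Lambda_{t-N}$ of the chain restarted at time $N$ exceeds $\e^{-\gamma t/2}\ge\e^{-\gamma(t-N)}$. Lemmas~\ref{l:ld} and~\ref{l:miss}, and Markov's inequality for $F^{\mathrm c}$, give
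\begin{equation}\label{e:sep}
\PP_x(F,\ \tau=t)\le CV(x)\e^{-ct},\qquad\PP_x(F^{\mathrm c})\le CV(x)\e^{-cN},
\end{equation}
with $C$ and $c$ independent of $N$.

\textsf{Step 2} (the renewal equation). Let $\mathcal B$ be the Banach space of complex Borel functions $u$ with norm $\sup|u|/\sqrt V<\infty$. For $t\ge N$ define operators on $\mathcal B$ by
\begin{align*}
Ju(x)&\Let\EE_x[u(X'_N);F],\\
R_tu(x)&\Let\EE_x[u(X_t)-u(X'_t);F,\ \tau=t]+\indic{t=N}\EE_x[u(X_N);F^{\mathrm c}].
\end{align*}
The operator $J$ has finite rank. Both $\EE_x[V(X_t)]$ and $\EE_x[V(X'_t);F]$ are at most $2\rho^tV(x)+3b'$, and
\[
\bigl(2\rho^tV(x)+3b'\bigr)\min\bigl\{1,CV(x)\e^{-ct}\bigr\}\le\bigl(2\rho^t+3b'C\e^{-ct}\bigr)V(x).
\]
So \eqref{e:sep} and the Cauchy--Schwarz inequality give $\norm{R_t}\le C\e^{-ct}$, with constants still independent of $N$.

Define $T_n:\BL\to\mathcal B$ by $T_n\Let P^n$ for $n<N$, and by
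\[
T_n\phi(x)\Let\EE_x[\phi(X_n)-\phi(X'_n);F,\ \tau>n]\qquad\text{for }n\ge N.
\]
For $n\ge N$ we have $\norm{T_n}\le\e^{-\gamma n/2}$, and the Markov property at times $N$ and $\tau$ gives
\[
P^n\phi=T_n\phi+JP^{n-N}\phi+\sum_{t=N}^nR_tP^{n-t}\phi.
\]
Let $\Phi(z)\Let\sum_nz^nP^n$, regarded as an operator from $\BL$ to $\mathcal B$, and let $R(z)$ and $T(z)$ be the generating functions of $(R_t)$ and $(T_n)$. Then
\[
\bigl(I-R(z)-z^NJ\bigr)\Phi(z)=T(z),\qquad|z|<1.
\]

Fix $N$ so large that $R$ and $T$ are analytic, with $\norm{R(z)}\le1/2$, in a disc of radius greater than $1$. There, $I-R(z)-z^NJ$ is a finite-rank perturbation of an invertible analytic family, and it equals $I$ at $z=0$. By the analytic Fredholm theorem its inverse is meromorphic, with principal parts of finite rank. The same then holds for $\Phi$. Since $\norm{\Phi(z)}\le1/(1-|z|)$ for $|z|<1$, the poles on the unit circle are simple. Subtracting them and applying Cauchy's estimates, we obtain
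\begin{equation}\label{e:expansion}
P^n=\sum_{\lambda\in\mathcal U}\lambda^n\Pi_\lambda+O(\vartheta^n)\qquad\text{as operators from }\BL\text{ to }\mathcal B.
\end{equation}
Here $\vartheta<1$, the set $\mathcal U$ is a finite subset of the unit circle, and each $\Pi_\lambda$ is nonzero and of finite rank.

\textsf{Step 3} (periodicity). Let $\lambda\in\mathcal U$, and choose $x$ and $\phi$ with $\Pi_\lambda\phi(x)\ne0$. Along a subsequence, the measures
\[
\mu_n\Let\frac1n\sum_{t<n}P^t(x,\cdot),\qquad\nu_n\Let\frac1n\sum_{t<n}\lambda^{-t}P^t(x,\cdot)
\]
converge weakly to an invariant $\mu$ and to a complex measure $\nu=g\mu$ with $|g|\le1$. We have $\mu(V)<\infty$ and $\nu(\phi)=\Pi_\lambda\phi(x)\ne0$. Since $|\nu_n|\le\mu_n$ and $\mu(\Sigma)=0$, the convergence extends to bounded functions that are continuous off $\Sigma$. Hence $\nu P=\lambda\nu$.

For the chain with initial law $\mu$, this says that $\EE[g(X_0)\mid X_1]=\lambda g(X_1)$. The variables $g(X_0)$ and $\lambda g(X_1)$ have the same $L_2$ norm, so they are almost surely equal. Thus $(g^k\mu)P=\lambda^kg^k\mu$ for every $k\in\N$. Integrating \eqref{e:expansion} against the nonzero measure $g^k\mu$ shows that $\lambda^k\in\mathcal U$. As $\mathcal U$ is finite, it consists of roots of unity. Let $\Delta$ be a common multiple of their orders, and put $\Pi\Let\sum_\lambda\Pi_\lambda$.

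\textsf{Step 4} (the limits). By \eqref{e:expansion} and tightness, $P^{n\Delta+l}(x,\cdot)$ converges weakly to a probability measure $\mu_{x,l}$, which is $\Delta$-periodic in $l$. The average of these measures over a period is the limit of the time-averaged laws, so none of them charges $\Sigma$. It follows that $\mu_{x,l}P=\mu_{x,l+1}$, and $\mu_{x,0}$ is $P^\Delta$-invariant.

Every $P^\Delta$-invariant measure $\pi$ satisfies $\pi(\phi)=\pi(\Pi\phi)$ by bounded convergence. It therefore vanishes on $\ker\Pi$, which has finite codimension in $\BL$. Distinct ergodic measures are mutually singular, hence linearly independent, so $P^\Delta$ has only finitely many, say $\pi_1,\ldots,\pi_s$. They are permuted by $P$, and every $P^\Delta$-invariant measure is a convex combination of them. In particular, $P$ has finitely many ergodic measures, and $\mu_{x,0}=\sum_ip_i(x)\pi_i$. The asserted estimate is now \eqref{e:expansion}.
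\end{proof}

\section{Application to Randomly Switched Affine Systems}\label{s:appl}

For affine dynamics the hyperbolicity hypothesis can be replaced by an algebraic condition, which allows zero Lyapunov exponents.

\subsection{Stationarity of Randomly Switched Affine Systems}\label{s:aff}

Consider \eqref{e:sys} under the following hypothesis, in place of Assumption~\ref{a:smooth}.

\begin{assumption}\label{a:affine}
There are countably many matrices $A_i\in\R^{d\times d}$ and Borel maps $b_i:\Xi\to\R^d$ such that, for each $a$, $(q,y)$ and $\xi$, the $\R^d$-component of $f_a((q,y),\xi)$ equals $A_iy+b_i(\xi)$ for some $i$.
\end{assumption}

This covers Markovian mode switching, clocks, additive noise of any law, and continuous piecewise affine feedback within each domain. By a \emph{product} we mean a matrix $A_{i_n}\cdots A_{i_1}$ with $n\ge1$.

\begin{theorem}\label{t:affine}
Suppose that Assumption~\ref{a:affine} and one of the following conditions hold.
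\begin{enumerate}[label={\rm(N\arabic*)},leftmargin=*]
\item Each $h_j(q,\cdot)$ is affine, and no product has eigenvalue $1$.
\item The set $\Xi$ is countable, and each $h_j(q,\cdot)$ is a polynomial of degree at most $k$. No product has eigenvalues $\lambda_1,\ldots,\lambda_l$, with $1\le l\le k$ and repetitions allowed, such that $\lambda_1\cdots\lambda_l=1$.
\end{enumerate}
Then there is a countable set $\exc\subset\R$ such that every $r\in(\R\setminus\exc)^m$ is regular. For these $r$, every weak limit point of the time-averaged laws is invariant, and \eqref{e:sys} has an invariant measure if and only if its laws are tight for some initial distribution.
\end{theorem}

Condition (N1) is meant for polyhedral safe sets, and (N2) with $k=2$ for balls and ellipsoids. Whatever the matrices $A_i$ are, the matrices $sA_i$ satisfy the eigenvalue conditions for all but countably many $s\in\R$. The map \eqref{e:half} shows that $\exc$ can be nonempty.

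As a concrete case, let $(\sigma_t)$ be a Markov chain on a finite set, and let $(w_t)$ be an independent i.i.d.\ sequence with $\EE\norm{w_0}<\infty$. Let $K$ be a compact polytope with $0$ in its interior. For $r>0$ consider
\begin{equation}\label{e:plant}
y_{t+1}=\begin{cases}A^{\mathrm{in}}_{\sigma_t}y_t+w_t&\text{if }y_t\in rK,\\A^{\mathrm{out}}_{\sigma_t}y_t+w_t&\text{otherwise.}\end{cases}
\end{equation}

\begin{corollary}\label{c:plant}
Suppose that $\norm{A_i^{\mathrm{in}}}\le\lambda_{\mathrm{in}}$ and $\norm{A_i^{\mathrm{out}}}\le\lambda_{\mathrm{out}}$ for all $i$, where $0<\lambda_{\mathrm{out}}<1\le\lambda_{\mathrm{in}}$, and that no product of these matrices has eigenvalue $1$.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item For all but countably many $r$, the chain $(\sigma_t,y_t)$ has an invariant measure.
\item Let $\varkappa(r)\Let\sup_y\PP(y+w_0\in rK)$. The conclusions of Theorem~\ref{t:erg} hold for every $r$, outside a set of dimension zero, that satisfies $\lambda_{\mathrm{in}}^{\varkappa(r)}\lambda_{\mathrm{out}}^{1-\varkappa(r)}<1$.
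\end{enumerate}
\end{corollary}

Part (i) places no upper bound on $\lambda_{\mathrm{in}}$. For an instance of (ii), take $d=1$, $K=[-1,1]$, $A^{\mathrm{in}}=3$, $A^{\mathrm{out}}=1/4$, and $w_t=\pm1$ with equal probabilities. Then $\varkappa(r)=1/2$ for $r<1$, and the inequality holds. Yet for $r\ge1/2$ every noise sequence admits the exponentially unstable trajectory $y_t=-\sum_{k\ge0}3^{-k-1}w_{t+k}$, which never leaves the safe set.

Our next result shows that neutral directions are a true obstruction, in both Theorem~\ref{t:main} and Theorem~\ref{t:affine}. The system searches for its own threshold with a shrinking step, in the manner of an adaptive delta modulator.

\begin{proposition}\label{p:counter}
Let $(\xi_t)$ be i.i.d.\ with values in $\{2/3,3/4\}$, and let $r\in\R$. For $(z,s,u,v,w)\in\R^5$ put $e\Let1$ if $z\le r$ and $e\Let-1$ otherwise, and define the next state by
\[
z^+=z+es,\qquad s^+=\xi s+1+w+e(u+v),\qquad u^+=e,\qquad v^+=u,\qquad w^+=eu.
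\]
This system is affine on each of its two domains, and all its trajectories are bounded. For no value of $r$ does it have an invariant measure.
\end{proposition}

All the matrices of this system fix the vector $(1,0,0,0,0)$. We now prove the three statements in turn.

\begin{proof}[Proof of Theorem~\ref{t:affine}]
By Lemma~\ref{l:kb} it suffices to prove regularity. Assume (N1), and write $c_{j,q}$ for the row vector $Dh_j(q,\cdot)$.

We first define $\exc$. Choose $j$, finite sequences $q_0,\ldots,q_n$ and $i_0,\ldots,i_{n-1}$, and a set $T\subset\{0,\ldots,n\}$. If $0$ belongs to the affine hull of the row vectors $c_{j,q_t}A_{i_{t-1}}\cdots A_{i_0}$, $t\in T$, fix weights $(\omega_t)_{t\in T}$ with sum $1$ for which their combination is $0$. Then form the random variable
\[
\zeta\Let\sum_{t\in T}\omega_t\,h_j(q_t,\bar y_t),\qquad\text{where }\bar y_0=0,\quad\bar y_{t+1}=A_{i_t}\bar y_t+b_{i_t}(\xi_t).
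\]
There are countably many such variables. Let $\exc$ be the countable set of all atoms of their laws.

Let $X_t=(q_t,y_t)$ be the stationary chain of a relaxed invariant measure, and suppose that $\PP(h_j(X_0)=r_j)>0$. We show that $r_j\in\exc$. Let $i_t$ be the first index with $y_{t+1}=A_{i_t}y_t+b_{i_t}(\xi_t)$, and now write $M_{s,t}\Let A_{i_{t-1}}\cdots A_{i_s}$. Define
\[
H_s\Let\text{affine hull of }\bigl\{c_{j,q_t}M_{s,t}\bigm|t\ge s,\ h_j(X_t)=r_j\bigr\}.
\]
This sequence is stationary, and $H_sM_{0,s}\subset H_0$ for $s\ge0$. Each $H_s$ is the affine hull of at most $d+1$ vectors from a fixed countable set, so it takes countably many values. By Poincar\'e's recurrence theorem there is almost surely an $s\ge1$ with $H_s=H_0$. For the product $M\Let M_{0,s}$ we then have $H_0M\subset H_0$.

On $\{h_j(X_0)=r_j\}$ the set $H_0$ is nonempty. Right multiplication by $M-I$ sends its linear span into the subspace $H_0-H_0$. If $0\notin H_0$, this subspace has smaller dimension than the span, so $M-I$ is singular, contrary to (N1). Hence $0\in H_0$, and $0$ is an affine combination of the vectors $c_{j,q_t}M_{0,t}$ over a finite set $T$ of times with $h_j(X_t)=r_j$. Use the weights fixed above for these data. Since $y_t=M_{0,t}y_0+\bar y_t$,
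\[
r_j=\sum_{t\in T}\omega_th_j(X_t)=\Bigl(\sum_{t\in T}\omega_tc_{j,q_t}M_{0,t}\Bigr)y_0+\zeta=\zeta.
\]
One of the countably many variables $\zeta$ thus equals $r_j$ with positive probability, that is, $r_j\in\exc$.

Under (N2), replace $y_t$ by the vector of its monomials of degrees $1,\ldots,k$. The switching functions become affine. Each of the countably many maps $y\mapsto A_iy+b_i(\xi)$ becomes an affine map with a block triangular matrix, whose diagonal blocks are the symmetric powers of $A_i$ of orders $1,\ldots,k$. The eigenvalues of a product of these new matrices are the numbers $\lambda_1\cdots\lambda_l$ in (N2), so none equals $1$. The argument above used only stationarity and the affine recursion, so it applies to the new process.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:plant}]
Write $rK=\{y\mid c_jy\le r,\ j\le m\}$, and generate $\sigma_{t+1}$ from $\sigma_t$ and an independent random variable. Then \eqref{e:plant} has the form \eqref{e:sys} with $q_t=\sigma_t$ and all thresholds equal to $r$, and (N1) holds. Since $rK$ is bounded and $\lambda_{\mathrm{out}}<1$, Assumption~\ref{a:drift}(i)--(ii) holds with $V=1+\norm y$. The laws are therefore tight, and Theorem~\ref{t:affine} gives (i).

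An invariant measure gives mass at most $\varkappa(r)$ to $\{y\in rK\}$. By Birkhoff's theorem, the top exponent of an ergodic one is at most $\varkappa(r)\log\lambda_{\mathrm{in}}+(1-\varkappa(r))\log\lambda_{\mathrm{out}}$. Under the condition in (ii) this is negative, and Theorem~\ref{t:erg} applies for $r\notin\exc\cup\exc'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:counter}]
For $t\ge2$ we have $(u_t,v_t,w_t)=(e_{t-1},e_{t-2},e_{t-1}e_{t-2})$, and therefore
\[
s_{t+1}=\xi_ts_t+4\cdot\indic{e_t=e_{t-1}=e_{t-2}}.
\]
If $e_t$ were eventually equal to a constant $e$, then eventually $s_t\ge1$, so $ez_t\to+\infty$. This contradicts the definition of $e_t$. Hence the sign changes infinitely often along every trajectory.

Suppose that $e_{t+1}\ne e_t$ with $t\ge2$. Then $z$ has crossed $r$, so $s_t>0$ and $|z_{t+1}-r|\le s_t$. If $e_{t+2}=e_{t+1}$, the next two steps move $z$ back by
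\[
s_{t+1}+s_{t+2}\ge\bigl(\tfrac23+\tfrac49\bigr)s_t>s_t,
\]
and so $e_{t+3}\ne e_{t+2}$. From some time on, therefore, no three consecutive signs agree. Then $s_t\to0$ geometrically and $z_t$ converges. Its limit is $r$, because it crosses $r$ infinitely often. In particular, every trajectory is bounded.

Under an invariant measure the law of $z_t$ would not depend on $t$, so $z_t=r$ almost surely for all $t$. Then $e_t=1$ for all $t$, which we have excluded.
\end{proof}

\subsection{Robustness of the Stationary Behavior}\label{s:rob}

Near the switching surface, an arbitrarily small measurement error can change the map that is applied. At a regular threshold, such errors cannot carry the long-run statistics far from the invariant measures of the nominal system. Consider
\begin{equation}\label{e:dist}
X_{t+1}=f_{a_t}(X_t,\xi_t)+u_t,\qquad a_t=a^r(X_t+v_t),
\end{equation}
where $u_t,v_t\in\R^d$ are added to the continuous component of the state. These disturbances may be deterministic, or may depend measurably on the history before $\xi_t$ is drawn.

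\begin{proposition}
Let $r$ be regular, for instance as in Theorem~\ref{t:affine}. Let $V\ge0$ have compact sublevel sets, and let $B,\delta>0$. Then there are $\varepsilon>0$ and $n_0\in\N$ with the following property. Suppose that a solution of \eqref{e:dist} satisfies $\norm{u_t},\norm{v_t}\le\varepsilon$ and $\EE[V(X_t)]\le B$ for all $t$. Then for each $n\ge n_0$ there is an invariant measure $\pi$ of \eqref{e:sys} such that
\[
\Bigl|\frac1n\sum_{t<n}\EE[\phi(X_t)]-\pi(\phi)\Bigr|\le\delta\norm\phi_{\BL}\qquad\text{for all }\phi\in\BL.
\]
\end{proposition}

\begin{proof}
Otherwise there are $\varepsilon_i\to0$, $n_i\to\infty$, and $\varepsilon_i$-trajectories whose laws, averaged over $t<n_i$, are at distance more than $\delta$ from every invariant measure in the norm dual to $\BL$. The bound on $V$ makes these averages tight. By Lemma~\ref{l:kb} and regularity, a subsequence converges weakly to an invariant measure. Weak convergence of probability measures implies convergence in that norm, which is a contradiction.
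\end{proof}

\end{document}
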